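\documentclass[12pt]{amsart}
\usepackage{amsmath,mathrsfs}
\usepackage{amssymb}
\usepackage{amsfonts}
\newtheorem{Tm}{{\bf Theorem}}[section]
\newtheorem{La}[Tm]{{\bf Lemma}}
\newtheorem{Cy}[Tm]{{\bf Corollary}}
\newtheorem{Rk}[Tm]{{\bf Remark}}
\newtheorem{Pn}[Tm]{{\bf Proposition}}
\newtheorem{Dn}[Tm]{{\bf Definition}}
\numberwithin{equation}{section}

\def\N{\mathbb N}
\def\C{\mathbb C}
\def\R{\mathbb R}
\def\z{\zeta}
\begin{document}
\title[Sample transfer functions and the white noise space]
{Sample transfer functions of polynomial systems in the white
noise space setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider state space equations with Wick products, whose
coefficients are polynomials in finitely many Gaussian variables,
and ask whether an individual sample of such a system has a
transfer function. There are exactly two possibilities. If the
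Hermite transform of the transfer function is polyharmonic in the
noise variables, every sample is an ordinary finite dimensional
system. Otherwise the impulse response almost surely grows like
$(n!)^\theta$, along a subsequence and up to exponential factors,
where $\theta$ is a positive, nonrandom, rational number. We find
all Gaussian perturbations of the state matrix for which the first
possibility holds whatever the unperturbed system. We also show
that a polynomial system is almost surely stable only when its
poles are nonrandom.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
Alpay, Levanony and Pinhas developed in \cite{ALP} a state space
theory for the stochastic convolution systems introduced in
\cite{AL}. In that theory the coefficients are random, products are
Wick products, and the transfer function takes its values in the
Kondratiev space $S_{-1}$ of stochastic distributions. Here we ask
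what such a system looks like for a single outcome $\omega$ of the
randomness.\\

We begin with the setting of \cite{ALP}. The equations are
\begin{equation}
\label{eq:sys}
\begin{split}
x_{n+1}&=A\lozenge x_n+B\lozenge u_n,\qquad x_0=0,\\
y_n&=C\lozenge x_n+D\lozenge u_n,
\end{split}
\end{equation}
where $\lozenge$ is the Wick product and $A,B,C,D$ are matrices
over $S_{-1}$, of sizes $N\times N$, $N\times q$, $p\times N$ and
$p\times q$. The impulse response is
\[
h_0=D,\qquad h_n=C\lozenge A^{\lozenge(n-1)}\lozenge B,\quad n\ge1.
\]
The Hermite transform $\mathbf I$ turns Wick products into products
of power series in $z=(z_1,z_2,\ldots)$. Denoting transforms by
boldface letters, one obtains the transfer function
\begin{equation}
\label{eq:tf}
\mathscr H(\z,z)=\sum_{n=0}^\infty\mathbf h_n(z)\z^n
=\mathbf D(z)+\z\mathbf C(z)(I_N-\z\mathbf A(z))^{-1}\mathbf B(z),
\end{equation}
which is rational in $\z$.\\

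A stochastic distribution has in general no value at a point
$\omega$. We therefore work throughout with {\it polynomial
systems}: the entries of $A,B,C,D$ are polynomials, with complex
coefficients, in finitely many independent standard Gaussian
variables $\xi_1,\ldots,\xi_d$ of the first chaos. This covers the
basic model of uncertainty, in which a centered Gaussian matrix is
added to each nominal coefficient. The $h_n$ are then random
variables. If the inputs are nonrandom, or are square integrable
functions of the remaining coordinates $\xi_{d+1},\xi_{d+2},\ldots$,
then
\[
y_n(\omega)=\sum_{j=0}^nh_{n-j}(\omega)u_j(\omega),
\]
with ordinary products. Every sample is thus a classical time
invariant convolution system. We call the formal series
\begin{equation}
\label{eq:sample}
\mathscr H_\omega(\z)=\sum_{n=0}^\infty h_n(\omega)\z^n
\end{equation}
the {\it sample transfer function}. Our question is the following.
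{\sl When does \eqref{eq:sample} converge near the origin, and when
is it rational, so that the sample has a finite dimensional state
space of its own?}\\

Three examples, in which $h_n=A^{\lozenge n}$, show what can happen.
For $A=\xi_1$ the $h_n$ are the Hermite polynomials, whose size is
roughly $\sqrt{n!}$ (see \cite[Chapter VIII]{Szego}), and
\eqref{eq:sample} diverges. For the Gaussian quaternion
\begin{equation}
\label{eq:quat}
A=\begin{pmatrix}\xi_1+i\xi_2&\xi_3+i\xi_4\\
-\xi_3+i\xi_4&\xi_1-i\xi_2\end{pmatrix}
\end{equation}
the Wick powers differ from the ordinary powers, and yet
\begin{equation}
\label{eq:quat2}
\sum_{n=0}^\infty A^{\lozenge n}\z^n=
\left(1+\frac{2\z^2}{\det(I_2-\z A)}\right)(I_2-\z A)^{-1}.
\end{equation}
If $\xi_4$ is deleted from \eqref{eq:quat}, the series again diverges
almost surely.\\

The general answer is given in Theorem \ref{tm:main}. Let $\Delta$
be the Laplacian in $z_1,\ldots,z_d$. If $\Delta^m\mathscr H=0$ for
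some $m$, then $\mathscr H_\omega$ is rational, and we give a
realization of it. In every other case there is a rational number
$\theta>0$ such that
\begin{equation}
\label{eq:growth}
0<\limsup_{n\to\infty}
\left(\frac{|h_n(\omega)|}{(n!)^{\theta}}\right)^{1/n}<\infty
\qquad\text{almost surely.}
\end{equation}
In particular, convergence of \eqref{eq:sample} with positive
probability already forces rationality with probability one.\\

We then apply this alternative in two directions. A centered
Gaussian matrix $X$ has the property that all polynomial systems
with $A=A_0+X$, $A_0$ nonrandom, have rational samples if and only
if $E\,(u^TXv)^2=0$ for all complex vectors $u,v$ (Theorem
\ref{tm:gauss}). The complex and quaternionic Ginibre matrices have
this property, and no nonzero real or Hermitian Gaussian matrix has
it. Next, a polynomial system is almost surely stable exactly when
its poles are nonrandom and lie outside the closed unit disk
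(Theorem \ref{tm:stab}). A guiding observation of \cite{ALP} is that
important properties of \eqref{eq:sys} are inherited from the mean
system. Stability of the samples is not one of them.\\

As far as we know, the question has not been considered before. The
results of \cite{AL}, \cite{ALP} and \cite{AS} are algebraic, or are
expressed in norms of spaces of distributions, and these norms do
not control \eqref{eq:sample}. The closest work comes from two other
subjects. First, for a scalar $a$, the number $a^{\lozenge
n}(\omega)$ is the $n$-th moment of $\mathbf a(\xi(\omega)+i\eta)$,
where $\eta$ is a standard Gaussian vector. Moments of complex
Gaussian polynomials were studied by Derksen, van den Essen and Zhao
\cite{DEZ}. Their Proposition 4.6 shows that infinitely many moments
are nonzero when the constant term is nonzero, but gives no estimate.
Such moments are subject to massive cancellation, as the
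counterexamples of Long \cite{Long} to the conjecture of \cite{DEZ}
illustrate. Formula \eqref{eq:growth} gives their exact factorial
order for almost every translate of this form, and does so for
matrices. Second, \eqref{eq:sample} is formally
$e^{-\Delta/2}\mathscr H$. Spherical means and Pizzetti's formula are
established tools for formal solutions of the heat equation; see
Michalik \cite{Mich} and the references there. We borrow these
tools. In that theory, however, one expands in powers of the time.
Here the time is fixed, and the terms $\Delta^k\mathbf h_n$ may cancel
each other. We rule this out with the help of Hermite's
approximations to the exponential function \cite{Hermite}. The idea
of reading the growth of moments from the singularities of a
generating integral is taken from Duistermaat and van der Kallen
\cite{DvK}.\\

Six sections follow this introduction. Section \ref{2} fixes the
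notation and states the two theorems quoted from the literature. The
number $\theta$ is studied in Section \ref{3}, and the inequality
which excludes cancellation is proved in Section \ref{4}. Section
\ref{5} contains the main theorem. Gaussian state matrices are
treated in Section \ref{6}, and stability in Section \ref{7}.

\section{A short review of polynomials in the white noise space}
\label{2}
We refer to \cite{HOUZ} and \cite[Chapter 3]{Janson} for the
background. The white noise space has the orthogonal basis
$H_\alpha=\prod_j{\rm He}_{\alpha_j}(\xi_j)$, where the $\xi_j$ are
independent real standard Gaussian variables and ${\rm He}_n$ is the
monic Hermite polynomial of degree $n$. One has
\[
H_\alpha\lozenge H_\beta=H_{\alpha+\beta}\qquad\text{and}\qquad
\mathbf I(H_\alpha)=z^\alpha .
\]
We use only $\xi=(\xi_1,\ldots,\xi_d)$ and assume, as we may, that
$d\ge2$. Set
\[
L=\frac12\Delta=\frac12\sum_{j=1}^d\frac{\partial^2}{\partial z_j^2},
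\qquad
\widehat{\mathbf f}=e^{-L}\mathbf f=\sum_{k\ge0}
\frac{(-1)^k}{k!}L^k\mathbf f
\]
for $\mathbf f\in\C[z_1,\ldots,z_d]$. Since
${\rm He}_n(x)=e^{-\frac12 d^2/dx^2}x^n$, the random variable with
Hermite transform $\mathbf f$ is $\widehat{\mathbf f}(\xi)$. In
particular,
\begin{equation}
\label{eq:hn}
h_n(\omega)=\widehat{\mathbf h}_n(\xi(\omega)).
\end{equation}
The law of $\xi$ has the same null sets as Lebesgue measure on
$\R^d$. We write $|\cdot|$ for any fixed norm on matrices.\\

Let $\|\mathbf f\|$ be the sum of the moduli of the coefficients of
$\mathbf f$ (of all its entries, in the matrix case). This norm is
submultiplicative. Hence, for a polynomial system, there are an
integer $\delta\ge1$ and a constant $c_1$ such that
\begin{equation}
\label{eq:apriori}
\deg\mathbf h_n\le\delta n,\qquad\|\mathbf h_n\|\le c_1^n,\qquad n\ge1.
\end{equation}
Let $\deg\mathbf f\le\nu$, where $\nu\ge1$. Then
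\begin{equation}
\label{eq:eval}
|\mathbf f(x)|\le\|\mathbf f\|\max(1,|x_1|,\ldots,|x_d|)^\nu,
\end{equation}
and $\|L\mathbf f\|\le\nu^2\|\mathbf f\|$. Consequently, if
$P(t)=\sum_{i=0}^ap_it^i$ with $|p_i|\le1/i!$, then
\begin{equation}
\label{eq:PL}
\|P(L)\mathbf f\|\le\sum_{i=0}^a\frac{\nu^{2i}}{i!}\|\mathbf f\|
\le e^\nu\nu^a\|\mathbf f\|.
\end{equation}

The first result which we quote is the Remez inequality in several
variables.

\begin{Tm}\cite{BG}
\label{tm:remez}
Let $E\subset\R^d$ be bounded and of positive Lebesgue measure. There
is a constant $c_E$ such that
$\|\mathbf f\|\le c_E^\nu\sup_E|\mathbf f|$ for all $\nu\ge1$ and all
polynomials $\mathbf f$ of degree at most $\nu$.
\end{Tm}

The inequality of \cite{BG} reads
$\sup_V|\mathbf f|\le(4d|V|/|E|)^\nu\sup_E|\mathbf f|$, for real
polynomials and a cube $V\supset E$. The form above follows on
applying it to ${\rm Re}(e^{i\varphi}\mathbf f)$, with
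$V\supset[-1,1]^d$, and expanding in Chebyshev polynomials.\\

Let $\sigma$ be the normalized surface measure on the unit sphere
$S^{d-1}$ of $\R^d$. For a polynomial $\mathbf f$, Pizzetti's formula
states that
\begin{equation}
\label{eq:pizzetti}
\int_{S^{d-1}}\mathbf f(x+ru)\,d\sigma(u)=
\sum_{k\ge0}\frac{(L^k\mathbf f)(x)}{2^kk!\,(d/2)_k}\,r^{2k},
\end{equation}
where $(s)_k=s(s+1)\cdots(s+k-1)$. The second result which we quote
concerns the spherical means of rational functions.

\begin{Tm}\cite{Nilsson}, \cite[Chapter II, \S\S 6--7]{Deligne}
\label{tm:period}
Let $P$ and $Q$ be polynomials in $(y,u)\in\C^2\times\C^d$, with
$Q(0,u)\ne0$ on $S^{d-1}$, and for $y$ near $0$ let
\[
G(y)=\int_{S^{d-1}}\frac{P(y,u)}{Q(y,u)}\,d\sigma(u).
\]
There is a nonzero polynomial $F$ on $\C^2$ with the following
properties.
\begin{enumerate}
\item $G$ continues analytically along every path in
$U=\{F\ne0\}$ which starts near the origin.
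\item Let $\varphi$ be a rational map from $\C$ to $\C^2$ with
$F\circ\varphi\not\equiv0$. For every branch of $G$, the function
$G\circ\varphi$ satisfies a nontrivial linear differential equation
with rational coefficients, all of whose singular points on the
Riemann sphere are regular.
\end{enumerate}
\end{Tm}

This is the regularity of the Gauss--Manin connection, applied to the
family of smooth affine varieties
\[
\{u\in\C^d\,:\,u_1^2+\cdots+u_d^2=1,\ Q(y,u)\ne0\}.
\]
Indeed, $S^{d-1}$ is a cycle in these varieties for small $y$, and
$d\sigma$ is the restriction to it of an algebraic form of degree
$d-1$. Thus $G$ is a period of the family.

\section{The index of a transfer function}
\label{3}
\begin{Dn}
\label{dn:index}
Given a polynomial system, let $\kappa_n$ be the largest $k$ for which
$\Delta^k\mathbf h_n$ is not the zero polynomial, with $\kappa_n=0$ if
$\mathbf h_n=0$. The {\it index} of the system is
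\[
\theta=\limsup_{n\to\infty}\frac{\kappa_n}{n}.
\]
\end{Dn}

The index only records which of the polynomials $\Delta^k\mathbf h_n$
vanish. We now show that it also governs their size.

\begin{Tm}
\label{tm:index}
The index of a polynomial system is a rational number, and there is a
constant $M$ such that
\begin{equation}
\label{eq:kappa}
\kappa_n\le\theta n+M,\qquad n=0,1,\ldots
\end{equation}
If $\theta>0$, there is a $c>0$ such that
\begin{equation}
\label{eq:large}
\max_k\|L^k\mathbf h_n\|\ge c^nn^{2\theta n}
\qquad\text{for infinitely many }n.
\end{equation}
\end{Tm}

{\bf Proof:} The numbers $\kappa_n$ and $\theta$ are the maxima of the
corresponding numbers for the entries of $\mathscr H$. We may
therefore assume that $p=q=1$. Choose $x\in\R^d$ at which none of the
countably many nonzero polynomials $L^k\mathbf h_n$ vanishes. For
$(\z,r)$ near the origin, \eqref{eq:pizzetti} gives
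\begin{equation}
\label{eq:G}
G(\z,r)\stackrel{\rm def.}{=}
\int_{S^{d-1}}\mathscr H(\z,x+ru)\,d\sigma(u)
=\sum_{n,k\ge0}g_{n,k}\z^nr^{2k},
\end{equation}
where
\begin{equation}
\label{eq:gnk}
g_{n,k}=\frac{(L^k\mathbf h_n)(x)}{2^kk!\,(d/2)_k}.
\end{equation}
Thus $g_{n,k}\ne0$ if and only if $L^k\mathbf h_n\ne0$. The integrand
has the denominator $\det(I_N-\z\mathbf A(x+ru))$, which equals $1$
at $\z=0$. So Theorem \ref{tm:period} applies; let $F$ and $U$ be as
in that theorem.\\

For $s>0$ let $R(s)$ be the radius of convergence of
$\sum_n(\sum_k|g_{n,k}|s^{2k})\z^n$. For $n\ge1$ only the indices
$2k\le\delta n$ occur, and so
\[
(s/s')^\delta R(s)\le R(s')\le R(s),\qquad 0<s\le s'.
\]
Since $R(s)>0$ for small $s$, either $R\equiv\infty$, or $R$ is
finite, positive, continuous and nonincreasing. The series
\eqref{eq:G} converges in the connected open set
\[
\mathcal D=\{(\z,r)\,:\,r\ne0,\ |\z|<R(|r|)\}.
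\]
The set $\mathcal D\cap U$ is connected as well. At each of its
points the sum of the series is therefore one of the branches in
Theorem \ref{tm:period}. The argument now has three steps.\\

STEP 1: {\sl If $R$ is finite, there are a rational number
$\rho\ge0$ and a constant $c_0\ge1$ such that, for all large $s$,}
\begin{equation}
\label{eq:R}
c_0^{-1}\le s^\rho R(s)\le c_0.
\end{equation}

We claim that $F$ has a zero on each torus $|\z|=R(s)$, $|r|=s$.
Otherwise $U$ contains, for some $\eta>1$, the product of annuli
\[
V=\{R(s)/\eta<|\z|<\eta R(s),\quad s/\eta<|r|<\eta s\}.
\]
The part $V'$ of $V$ where $|\z|<R(s)$ and $|r|<s$ lies in
$\mathcal D$, and the inclusion $V'\subset V$ is a homotopy
equivalence. By the monodromy theorem $G$ extends from $V'$ to a
single valued function on $V$. The Laurent series of this function is
\eqref{eq:G}, which then converges absolutely on $V$. This contradicts
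the definition of $R(s)$, and proves the claim.

For large $|r|$ the nonzero roots $\z$ of $F(\z,r)$ are given by
finitely many Puiseux series in $1/r$. Hence there are a finite set
$\Sigma\subset\mathbb Q$ and a constant $c_0$ such that each of these
roots satisfies $c_0^{-1}\le|r|^\rho|\z|\le c_0$ for some
$\rho\in\Sigma$. Thus \eqref{eq:R} holds for each large $s$ with some
$\rho\in\Sigma$. For large $s$ the ranges belonging to different
$\rho$ are disjoint. As $R$ is continuous, the same $\rho$ serves for
all large $s$, and $\rho\ge0$ because $R$ is nonincreasing.\\

If $R\equiv\infty$ we set $\rho=0$ and $c_0=1$. In both cases write
$\rho=a/b$ with integers $a\ge0$, $b\ge1$. For $\tau_0$ small enough
the function
\[
\widetilde G(w,\tau)=G(w\tau^a,\tau^{-b})
=\sum_{j\in\mathbb Z}G_j(w)\tau^j,\qquad
G_j(w)=\sum_{an-2bk=j}g_{n,k}w^n,
\]
is holomorphic for $|w|<1/c_0$ and $0<|\tau|<\tau_0$. Write also
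\[
F(w\tau^a,\tau^{-b})=\tau^{e}F_1(w,\tau),
\]
where $e\in\mathbb Z$ and $F_1$ is a polynomial with
$F_1(w,0)\not\equiv0$.\\

STEP 2: {\sl There is a $J\ge0$ such that $G_j=0$ for $j<-J$.}\\

Fix $w$ with $|w|<1/c_0$ and $F_1(w,0)\ne0$. By Theorem
\ref{tm:period}, $\widetilde G(w,\cdot)$ satisfies a differential
equation for which $\tau=0$ is at worst a regular singular point.
Being single valued in a punctured disk, it is meromorphic at
$\tau=0$. There are uncountably many such $w$, so there is a $J$ such
that the order of the pole is at most $J$ for uncountably many of
them. For $j<-J$ the function $G_j$ then has uncountably many zeros,
and vanishes identically.\\

STEP 3: {\sl If $R$ is finite, one of the series $G_j$ has a finite
radius of convergence.}\\

Suppose that all the $G_j$ are entire. Take $t>c_0$ such that
$F_1(w,0)\ne0$ on the circle $|w|=t$. Choose open disks
$W_0,\ldots,W_l$ which together cover this circle, such that
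$W_0\subset\{|w|<1/c_0\}$, consecutive disks meet, and $F_1(w,0)\ne0$
on the closure of each disk. Choose $0<\tau_1<\tau_0/2$ so small that
$F_1$ has no zero on any $W_i\times T$, where
$T=\{0<|\tau|<2\tau_1\}$.

The inclusion of $(W_{i-1}\cap W_i)\times T$ in $W_i\times T$ is a
homotopy equivalence. Hence $\widetilde G$ continues successively to
a single valued function on each $W_i\times T$. The Laurent
coefficients in $\tau$ of these functions are continuations of the
entire functions $G_j$, and so are equal to them. Cauchy's estimate
on $|\tau|=\tau_1$ gives a constant $M_1$ such that
$|G_j(w)|\le M_1\tau_1^{-j}$ for $|w|=t$ and all $j$. Therefore
\[
|g_{n,k}|\,t^n\le M_1\tau_1^{-j},\qquad j=an-2bk.
\]
Let $0<\tau<\tau_1$ and $s=\tau^{-b}$. By Step 2 we have $j\ge-J$
whenever $g_{n,k}\ne0$, and so
\[
|g_{n,k}|\,s^{2k}(ts^{-\rho})^n=|g_{n,k}|\,t^n\tau^j
\le M_1(\tau_1/\tau)^J
\]
for all $n$ and $k$. It follows that $s^\rho R(s)\ge t>c_0$ for all
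large $s$, in contradiction with \eqref{eq:R}.\\

We can now conclude. Step 2 says that $2b\kappa_n\le an+J$ for all
$n$. If $R\equiv\infty$, then $a=0$, the $\kappa_n$ are bounded, and
the theorem holds with $\theta=0$. If $R$ is finite, Step 3 gives an
integer $j$ and a $c_2>0$ such that
\[
|g_{n,k}|\ge c_2^n,\qquad k=\frac\rho2\,n-\frac j{2b},
\]
for infinitely many $n$. Thus $\theta=\rho/2$, and \eqref{eq:kappa}
holds. For these $n$ and $k$, \eqref{eq:gnk} and $d\ge2$ give
$|(L^k\mathbf h_n)(x)|\ge c_2^n(k!)^2$. When $\theta>0$, inequality
\eqref{eq:large} follows from \eqref{eq:eval} and Stirling's formula.
\mbox{}\qed\mbox{}\\

\begin{Cy}
\label{cy:zero}
A polynomial system has index zero if and only if
$\Delta^m\mathscr H=0$ for some $m\in\N$.
\end{Cy}

{\bf Proof:} The second condition says that the $\kappa_n$ are
bounded. By \eqref{eq:kappa}, so does the first.
\mbox{}\qed\mbox{}\\

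\section{An inequality for the Hermite transform}
\label{4}
By Theorem \ref{tm:index}, a positive index produces large terms in
the alternating sum which defines $\widehat{\mathbf h}_n$. We must
show that the sum itself is large. The next theorem says that a
polynomial with a large iterated Laplacian cannot have small
coefficients both before and after the Hermite transform.

\begin{Tm}
\label{tm:ineq}
Let $\mathbf f$ be a polynomial of degree at most $\nu$, where
$\nu\ge1$, and let $L^{K+1}\mathbf f=0$, where $K\ge0$. Then
\begin{equation}
\label{eq:ineq}
\max_{j\ge0}\|L^j\mathbf f\|^2\le
e^{6\nu}\nu^{3K}\,\|\mathbf f\|\,\|\widehat{\mathbf f}\|.
\end{equation}
\end{Tm}

We use Hermite's identity \cite{Hermite} in the following form.

\begin{La}
\label{la:pade}
Let $a,b\ge0$ be integers, let $k=a+b+1$, and let
$\phi(s)=s^b(1-s)^a/(k-1)!$. Then
\begin{equation}
\label{eq:pade}
t^k\int_0^1\phi(s)e^{-st}ds=P(t)-Q(t)e^{-t},
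\end{equation}
where $P$ and $Q$ are polynomials of degrees at most $a$ and $b$
respectively, whose coefficients of $t^i$ have modulus at most $1/i!$.
Moreover $\int_0^1\phi(s)ds\ge2^{1-k}/k!$.
\end{La}

{\bf Proof:} Integrating by parts $k$ times, we get \eqref{eq:pade}
with
\[
P(t)=\sum_{i=0}^{k-1}\phi^{(k-1-i)}(0)t^i,\qquad
Q(t)=\sum_{i=0}^{k-1}\phi^{(k-1-i)}(1)t^i.
\]
The number $\phi^{(k-1-i)}(0)$ vanishes for $i>a$. For $i\le a$ its
modulus is
\[
\binom ai\frac{(k-1-i)!}{(k-1)!}\le\frac1{i!},
\]
since $a\le k-1$. The assertions on $Q$ follow by symmetry. Finally,
the integral of $\phi$ equals $1/\big(k!\binom{k-1}{a}\big)$.
\mbox{}\qed\mbox{}\\

{\bf Proof of Theorem \ref{tm:ineq}:} Assume $\mathbf f\ne0$, and set
\[
X=\|\mathbf f\|,\qquad Y=\|\widehat{\mathbf f}\|,\qquad
Z=(e^\nu\nu^KXY)^{1/2}.
\]
The series for $\widehat{\mathbf f}=e^{-L}\mathbf f$ and
$\mathbf f=e^L\widehat{\mathbf f}$ stop at $L^K$. By \eqref{eq:PL},
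each of $X$ and $Y$ is at most $e^\nu\nu^K$ times the other. Hence
$X\le Z$ and $Y\le Z$.

Choose $k\ge0$ for which $3^k\|L^k\mathbf f\|$ is largest. If $k=0$,
then $\|L^j\mathbf f\|\le X\le Z$ for all $j$, and we are done. Let
$k\ge1$. As $L^k\mathbf f\ne0$, we have $k\le K$ and $2k\le\nu$. Let
$a$ be the largest integer in $\{0,\ldots,k-1\}$ such that
$\nu^aX\le Z$, and let $b=k-1-a$. Then $\nu^bY\le Z$. This is clear if
$b=0$. If $b>0$, then $\nu^{a+1}X>Z$, and so
\[
\nu^bY=\frac{\nu^kXY}{\nu^{a+1}X}\le\frac{\nu^KXY}{Z}\le Z.
\]

Since $L$ is nilpotent on polynomials of bounded degree, we may
substitute it for $t$ in \eqref{eq:pade}:
\begin{equation}
\label{eq:padeL}
\int_0^1\phi(s)\,e^{-sL}L^k\mathbf f\,ds
=P(L)\mathbf f-Q(L)\widehat{\mathbf f}.
\end{equation}
By \eqref{eq:PL}, the norm of the right side is at most
$e^\nu(\nu^aX+\nu^bY)\le2e^\nu Z$. By the choice of $k$ we have
$\|L^{k+i}\mathbf f\|\le3^{-i}\|L^k\mathbf f\|$ for $i\ge0$. Hence, for
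$0\le s\le1$,
\[
\|e^{-sL}L^k\mathbf f-L^k\mathbf f\|\le(e^{1/3}-1)\|L^k\mathbf f\|
\le\tfrac12\|L^k\mathbf f\|.
\]
As $\phi\ge0$, the norm of the left side of \eqref{eq:padeL} is at
least $\|L^k\mathbf f\|/(2^kk!)$. Now $2^kk!\le\nu^k\le\nu^K$, and we
obtain for every $j$
\[
\|L^j\mathbf f\|\le3^k\|L^k\mathbf f\|\le2\cdot3^{\nu/2}e^\nu\nu^KZ.
\]
Squaring, and using $4\cdot3^\nu\le e^{3\nu}$, we get \eqref{eq:ineq}.
\mbox{}\qed\mbox{}\\

\section{Sample transfer functions}
\label{5}
We can now answer the question of the introduction.

\begin{Tm}
\label{tm:main}
For a polynomial system of index $\theta$, the following five
conditions are equivalent.\\
$(1)$ With positive probability, the series $\mathscr H_\omega$ has a
positive radius of convergence.\\
$(2)$ Almost surely, $\mathscr H_\omega$ is the Taylor series of a
rational function.\\
$(3)$ There are matrices $\widetilde A,\widetilde B,\widetilde C$ of
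polynomials in $\xi$, of degrees not exceeding those of $A,B,C$
respectively, such that, with ordinary products,
\[
\mathscr H_\omega(\z)=D(\omega)+\z\widetilde C(\omega)
(I-\z\widetilde A(\omega))^{-1}\widetilde B(\omega).
\]
$(4)$ $\Delta^m\mathscr H=0$ for some $m\in\N$.\\
$(5)$ $\theta=0$.\\
If they fail, then $\theta$ is a positive rational number and
\eqref{eq:growth} holds.
\end{Tm}

{\bf Proof:} Plainly $(3)$ implies $(2)$, and $(2)$ implies $(1)$.
Conditions $(4)$ and $(5)$ are equivalent by Corollary \ref{cy:zero}.

Assume $(4)$. Let $\mathcal J$ be the quotient of
$\C[y_1,\ldots,y_d]$ by the ideal generated by the monomials of degree
$2m-1$. The linear functional
\[
\Lambda(\mathbf f)=\sum_{k=0}^{m-1}\frac{(-1)^k}{k!}(L^k\mathbf f)(0)
\]
is well defined on $\mathcal J$; we apply it entrywise to vectors and
matrices. Take $\mathcal J^N$ as state space. For $x\in\C^d$,
$v\in\mathcal J^N$ and $u\in\C^q$ define
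\begin{equation}
\label{eq:jets}
\begin{split}
\widetilde A_xv&=\mathbf A(x+y)v,\\
\widetilde B_xu&=\mathbf B(x+y)u,\\
\widetilde C_xv&=\Lambda(\mathbf C(x+y)v).
\end{split}
\end{equation}
In the monomial basis these are matrices of polynomials in $x$, with
the required degrees. Since $L^m\mathbf h_n=0$,
\[
\widetilde C_x\widetilde A_x^{\,n-1}\widetilde B_x
=\Lambda(\mathbf h_n(x+y))=\widehat{\mathbf h}_n(x),\qquad n\ge1.
\]
Setting $x=\xi(\omega)$ and using \eqref{eq:hn}, we obtain $(3)$.\\

It remains to prove \eqref{eq:growth} when $\theta>0$, for this also
shows that $(1)$ implies $(5)$. By Stirling's formula we may replace
$(n!)^\theta$ by $n^{\theta n}$. The constants $c_3,c_4$ below do not
depend on $n$. From \eqref{eq:apriori}, \eqref{eq:PL} and
\eqref{eq:kappa} we get
\[
\|\widehat{\mathbf h}_n\|\le e^{\delta n}(\delta n)^{\theta n+M}c_1^n
\le c_3^nn^{\theta n}.
\]
In view of \eqref{eq:eval}, the upper limit in \eqref{eq:growth} is
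finite.

For the lower bound, pass to an entry of $\mathscr H$ whose index is
$\theta$. Apply Theorem \ref{tm:ineq} to $\mathbf h_n$, with
$\nu=\delta n$ and $K=\kappa_n$. For the infinitely many $n$ in
\eqref{eq:large} it gives
\[
c^{2n}n^{4\theta n}\le e^{6\delta n}(\delta n)^{3\theta n+3M}c_1^n\,
\|\widehat{\mathbf h}_n\|.
\]
Hence there is a $c_4>0$ such that
\begin{equation}
\label{eq:lower}
\|\widehat{\mathbf h}_n\|\ge c_4^nn^{\theta n}
\qquad\text{for infinitely many }n.
\end{equation}
Suppose that $n^{-\theta}|\widehat{\mathbf h}_n(x)|^{1/n}$ tends to $0$
on a subset of $\R^d$ of positive measure. By Egorov's theorem the
convergence is uniform on a bounded set $E$ of positive measure.
Theorem \ref{tm:remez} then gives
\[
n^{-\theta}\|\widehat{\mathbf h}_n\|^{1/n}\le
c_E^\delta\sup_{x\in E}n^{-\theta}|\widehat{\mathbf h}_n(x)|^{1/n}
\longrightarrow0,
\]
which contradicts \eqref{eq:lower}. So the upper limit in
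\eqref{eq:growth} is almost surely positive.
\mbox{}\qed\mbox{}\\

\begin{Rk}
Every positive rational number $a/b$ is an index. Indeed, the function
$(1-\z^bz_1^{2a})^{-1}$ has a polynomial realization in companion
form, and its nonzero coefficients $\mathbf h_{bn}=z_1^{2an}$ have
$\kappa_{bn}=an$.
\end{Rk}

\begin{Rk}
The theorem does not extend to all coefficients whose Wick powers are
random variables. For $A=e^{\xi_1-1/2}$ one has $\mathbf A=e^{z_1}$
and $A^{\lozenge n}=e^{n\xi_1-n^2/2}$. The series
$\sum_nA^{\lozenge n}\z^n$ is then entire and not rational, for every
$\omega$. We do not know whether the equivalence of $(1)$ and $(2)$
persists for coefficients of finite chaos order which depend on
infinitely many of the $\xi_j$.
\end{Rk}

Condition $(4)$ severely restricts the way in which the poles depend
on $z$.

\begin{Pn}
\label{pn:eik}
Consider a polynomial system of index zero. Let $\lambda$ be
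holomorphic near $z_0\in\C^d$, with $\lambda(z_0)\ne0$, and let
$\z_0=1/\lambda(z_0)$. Assume that for some integer $l\ge1$ the
function $\Phi=(1-\z\lambda(z))^l\mathscr H(\z,z)$ is holomorphic near
$(\z_0,z_0)$, and that $\Phi(\z_0,z_0)\ne0$. Then
\begin{equation}
\label{eq:eik}
\sum_{j=1}^d\left(\frac{\partial\lambda}{\partial z_j}(z_0)\right)^2=0.
\end{equation}
\end{Pn}

{\bf Proof:} Let $\gamma$ be the sum in \eqref{eq:eik}. By induction on
$m$, the function $(1-\z\lambda)^{l+2m}\Delta^m\mathscr H$ is
holomorphic near $(\z_0,z_0)$, and its value at that point is
$(l)_{2m}\,\z_0^{2m}\gamma^m\Phi(\z_0,z_0)$. For large $m$ this value
is zero.
\mbox{}\qed\mbox{}\\

For scalars the alternative takes a particularly simple form.

\begin{Cy}
Let $a$ be a complex polynomial in $\xi_1,\ldots,\xi_d$. Either
$a^{\lozenge n}=a^n$ for all $n$, or $h_n=a^{\lozenge n}$ satisfies
\eqref{eq:growth} with a rational $\theta>0$. The first case occurs if
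and only if $\sum_j(\partial\mathbf a/\partial z_j)^2=0$.
\end{Cy}

{\bf Proof:} Take $A=C=a$ and $B=D=1$, so that
$\mathscr H=(1-\z\mathbf a)^{-1}$. If $a^{\lozenge n}=a^n$ for all $n$,
then $\theta=0$ by Theorem \ref{tm:main}. If $\theta=0$, Proposition
\ref{pn:eik} shows that $v=\nabla\mathbf a$ satisfies $v^Tv=0$.

Assume finally that $v^Tv=0$. It is known that $\mathbf a$ is then
harmonic \cite{ABB}. We recall a short argument, which goes back to
Gordan and Noether; see \cite{dB}. The Hessian matrix $S$ of
$\mathbf a$ satisfies $Sv=0$, so $v$ is constant along the solutions
of $\dot z=v(z)$. Hence $v(z+sv(z))=v(z)$ for all $s\in\C$, and
$z\mapsto z+sv(z)$ has the inverse $z\mapsto z-sv(z)$. Thus
$\det(I_d+sS)\ne0$ for all $s$, the matrix $S$ is nilpotent, and
$\Delta\mathbf a={\rm Tr}\,S=0$. It follows that
$\Delta(\mathbf a^n)=0$ for all $n$, and so
$a^{\lozenge n}=\mathbf a(\xi)^n=a^n$.
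\mbox{}\qed\mbox{}\\

\section{Gaussian state matrices}
\label{6}
Let now $A=A_0+X$, where $A_0\in\C^{N\times N}$ and
\[
X=\sum_{j=1}^d\xi_jX_j,\qquad X_j\in\C^{N\times N}.
\]
The relevant condition on the perturbation $X$ is
\begin{equation}
\label{eq:circ}
E\,(u^TXv)^2=\sum_{j=1}^d(u^TX_jv)^2=0\qquad
\text{for all }u,v\in\C^N.
\end{equation}
It says that each of the complex Gaussian variables $u^TXv$ has a
rotation invariant law. Their joint law need not be rotation
invariant.

\begin{Tm}
\label{tm:gauss}
$(1)$ Assume \eqref{eq:circ}. Then, for every $A_0$,
\begin{equation}
\label{eq:fueter}
\Delta^N(I_N-\z\mathbf A(z))^{-1}=0,
\end{equation}
and the sample transfer functions are rational for all polynomial
$B,C,D$.\\
$(2)$ Assume that \eqref{eq:circ} fails. Then, for Lebesgue almost
every nonrandom triple $(A_0,B,C)$ and every polynomial $D$, the index
is positive, and $\mathscr H_\omega$ almost surely has radius of
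convergence zero.
\end{Tm}

{\bf Proof:} $(1)$ Let $Y=I_N-\z\mathbf A(z)$. For $(\z,z)$ near the
origin $Y+Y^*$ is positive definite, and
\[
\frac1{\det Y}=\frac1{\pi^N}\int_{\C^N}e^{-v^*Yv}\,dv.
\]
Applying $\Delta$ multiplies the integrand by
$\z^2\sum_j(v^*X_jv)^2=0$. Hence the rational function $1/\det Y$ is
harmonic in $z$. If $f$ is harmonic and $\mathbf p$ is a polynomial of
degree at most $l$ in $z$, then $\Delta^{l+1}(\mathbf pf)=0$. This
follows by induction on $l$ from
\[
\Delta(\mathbf pf)=(\Delta\mathbf p)f+2\sum_j
\frac{\partial\mathbf p}{\partial z_j}\frac{\partial f}{\partial z_j}.
\]
The adjugate ${\rm adj}\,Y$ has degree at most $N-1$ in $z$, and this
gives \eqref{eq:fueter}. For the same reason
$\mathscr H=\mathbf D+\z\mathbf C({\rm adj}\,Y)\mathbf B/\det Y$
satisfies condition $(4)$ of Theorem \ref{tm:main}.\\

$(2)$ The index does not depend on $D$. Almost every $A_0$ has the form
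\[
A_0=S\,{\rm diag}(\lambda_1,\ldots,\lambda_N)\,S^{-1},
\]
with distinct nonzero $\lambda_i$. Let $v$ be the first column of $S$
and $u^T$ the first row of $S^{-1}$. Near $z=0$ the matrix
$\mathbf A(z)$ has a holomorphic eigenvalue $\lambda(z)$, with
$\lambda(0)=\lambda_1$ and
$\frac{\partial\lambda}{\partial z_j}(0)=u^TX_jv$. The function
$(1-\z\lambda(z))\mathscr H(\z,z)$ is holomorphic near
$(1/\lambda_1,0)$, where its value is $\lambda_1^{-1}Cvu^TB$. By
Proposition \ref{pn:eik}, $\theta=0$ implies that
\begin{equation}
\label{eq:generic}
Cvu^TB\,\sum_{j=1}^d(u^TX_jv)^2=0.
\end{equation}
Every pair with $u^Tv=1$ comes from some $S$. Since \eqref{eq:circ}
fails, by continuity and homogeneity it fails for such a pair. Thus
\eqref{eq:generic} defines a proper algebraic subset of the space of
parameters $(S,\lambda_1,\ldots,\lambda_N,B,C)$. The map from this
space to the triples $(A_0,B,C)$ is a submersion onto an open set of
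full measure. The triples of index zero form a Borel set whose
preimage is null, and so they form a null set.
\mbox{}\qed\mbox{}\\

A nonzero real or Hermitian $X$ never satisfies \eqref{eq:circ}: take
$u,v$ real in the first case, and $u=\overline v$ in the second. A
complex Ginibre matrix, that is, a matrix of independent standard
complex Gaussian variables, does satisfy it. So does a quaternionic
Ginibre matrix
\[
X=\begin{pmatrix}Z&W\\-\overline W&\overline Z\end{pmatrix},
\]
where $Z$ and $W$ are independent complex Ginibre matrices of the same
size. Indeed, splitting $u$ and $v$ accordingly, we find
\[
E\,(u^TXv)^2=2(u_1^Tu_2)(v_1^Tv_2)-2(u_1^Tu_2)(v_2^Tv_1)=0.
\]

For the matrix \eqref{eq:quat}, identity \eqref{eq:fueter} is Fueter's
theorem \cite{Fueter} that the powers of a quaternion are biharmonic.
In this case $\sum_jX_jTX_j=-2\,{\rm adj}\,T$ for all
$T\in\C^{2\times2}$. With $T=(I_2-\z\mathbf A)^{-1}$ we get
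\[
LT=\z^2\sum_{j=1}^4TX_jTX_jT=-2\z^2(\det T)\,T.
\]
The sample transfer function is $T-LT$ evaluated at $\xi$, and this is
\eqref{eq:quat2}.

\begin{Rk}
Condition \eqref{eq:eik} is not sufficient for the index to vanish.
Delete $\xi_4$ from \eqref{eq:quat}, and let $h_n=A^{\lozenge n}$. The
eigenvalues $z_1\pm i\sqrt{z_2^2+z_3^2}$ of $\mathbf A$ satisfy
\eqref{eq:eik}. The mean of ${\rm Tr}\,\mathbf A^{2k}$ over $S^2$ is
\[
\int_0^\pi\cos(2k\varphi)\sin\varphi\,d\varphi=\frac2{1-4k^2}\ne0.
\]
By \eqref{eq:pizzetti}, $\Delta^k\mathbf A^{2k}\ne0$. Since
$\kappa_n\le n/2$, the index is $1/2$. The same dependence on the
parity of the dimension is familiar from Sce's extension \cite{Sce} of
Fueter's theorem.
\end{Rk}

\section{Stable samples}
\label{7}
We call the sample $\omega$ {\it stable} if
$\sum_n|h_n(\omega)|<\infty$, that is, if it sends bounded inputs to
bounded outputs. Let $\chi(\z,z)$ be the least common denominator, in
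$\C[\z,z]$, of the entries of $\mathscr H$. It divides
$\det(I_N-\z\mathbf A(z))$, and we normalize it by $\chi(0,z)=1$.

\begin{Tm}
\label{tm:stab}
Consider a polynomial system of index $\theta$.\\
$(1)$ If $\theta>0$, almost no sample is stable.\\
$(2)$ If $\theta=0$ and the mean $\mathbf A(0)$ has spectral radius
less than $1$, the sample is stable with positive probability.\\
$(3)$ Almost every sample is stable if and only if $\chi$ does not
depend on $z$ and has no zero in the disk $|\z|\le1$.
\end{Tm}

{\bf Proof:} Item $(1)$ follows from \eqref{eq:growth}. When the
monomials are ordered by degree, the matrix $\widetilde A_x$ in
\eqref{eq:jets} is block triangular, with all diagonal blocks equal to
$\mathbf A(x)$. Under the hypothesis of $(2)$ its spectral radius is
thus less than $1$ for $x$ near $0$, which proves $(2)$.

If $\chi$ does not depend on $z$, multiplication by $\chi$ commutes
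with $e^{-L}$. Then $\chi\mathscr H_\omega$ is a polynomial in $\z$,
and the condition in $(3)$ is sufficient. Conversely, let almost every
sample be stable. By Theorem \ref{tm:main}, $L^m\mathscr H=0$ for some
$m$. Then $\mathscr H_\omega(\z)=\mathscr K(\z,\xi(\omega))$, where
\[
\mathscr K=\sum_{k<m}\frac{(-1)^k}{k!}L^k\mathscr H,\qquad
\mathscr H=\sum_{k<m}\frac{1}{k!}L^k\mathscr K.
\]
Differentiation creates no new irreducible factors in a denominator.
Hence each irreducible factor $\psi$ of $\chi$ divides the reduced
denominator of some entry of $\mathscr K$. The resultant, with respect
to $\z$, of $\psi$ and of the numerator of that entry is a nonzero
polynomial in $z$. Therefore, for almost every $x\in\R^d$, every zero
of $\chi(\cdot,x)$ is a pole of $\mathscr K(\cdot,x)$. Stability now
gives, for almost every $x$,
\[
\chi(\z,x)=\prod_{i=1}^N(1-\mu_i\z)\qquad\text{with }|\mu_i|<1,
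\]
where some of the $\mu_i$ may be zero. The coefficients of
$\chi(\cdot,x)$ are thus polynomials in $x$ which are bounded on
$\R^d$. They are constant, and $(3)$ follows.
\mbox{}\qed\mbox{}\\

\begin{Rk}
Let $A=\frac12+\varepsilon\xi_1$, with $\varepsilon\ne0$, and let
$h_n=A^{\lozenge n}$. In the Hilbert spaces $\mathcal H_k\subset
S_{-1}$ used in \cite{AL} and \cite{ALP} one has
$\|h_n\|_k\le(\frac12+2^{-k/2}|\varepsilon|)^n$, so the impulse
response is summable there for all large $k$. On the other hand
$\kappa_n=\lfloor n/2\rfloor$, and the index is $1/2$. However small
$\varepsilon$ is, almost no sample is stable.
\end{Rk}

\end{document}
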